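# Memory Beyond the Context Window in Random Self-Attention Networks at Saturation

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer that reads only its last $L$ tokens can still remember an older prompt through the text it generates. We determine how long this memory can last in the 1-bit attention layer of Poc-López and Aguilera at saturation. The number of features is proportional to the token size $N$, the value and output weights are independent random signs, and $N\to\infty$ is taken first. Memory is measured by how long two independent continuations of one prompt keep an overlap of at least $L^{-4}$.

Maximized over prompts and over temperatures bounded away from zero, the memory time is $L^{2+o(1)}$ for a single head with bounded logits and $L^{3+o(1)}$ for unrestricted attention. The upper bounds allow the attention to depend on all the weights. At a fixed noncritical temperature, a bounded head forgets any prompt with nonnegative overlaps in $O(L\log L)$ tokens. These laws follow from a dynamical mean-field theory that we prove uniformly over attention patterns. For many random heads of fixed dimension at least four, we also find the exact long-context boundary, in temperature and attention sharpness, beyond which text started from an orthogonal prompt develops correlations.

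## 1 Introduction

Generation with a finite context is a feedback process. Once the prompt has left the window, it acts only through the tokens it has caused, and every new token adds sampling noise. The window length alone therefore does not tell us how long the prompt matters.

Poc-López and Aguilera [1] studied this feedback by viewing attention as an asymmetric Hopfield network. They derived mean-field equations for finitely many features. In simulations with a four-token window they observed phase transitions and correlations much longer than the window. They left open how memory and dynamics are related near saturation, where the number of features grows with the network. This regime is classical for Hopfield networks [2], and has recently been studied for nonreciprocal associative memories [3].

The closest results concern random recurrent networks. These become chaotic at a critical gain [4], and their mean-field limit is known rigorously [5]. Toyoizumi and Abbott [6] found that memory lasts longer on the chaotic side of the transition, and the effects of input and noise are analyzed in [7, 8]. These calculations suggest the temperature dependence of our quadratic lower bound. They do not cover a network that chooses, at every step, which parts of its past to read.

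For attention, the many-head limit of a forward pass is due to Hron et al. [9]. Giorlandino and Goldt [10], building on [11], used the random energy model to describe sharp attention and signal propagation through depth. For long generation, Blumer et al. [12] prove high-temperature convergence of a fixed transformer with a growing cache. Xiang [13] bounds the influence of a prompt in a growing context when the continuation is held fixed. Here the prompt leaves the window and the continuation is sampled, so all memory passes through the generated text.

We show that a saturated layer with random value and output weights has three memory scales, up to factors $L^{o(1)}$. A head with bounded logits remembers a prompt with nonnegative overlaps for at most about $L$ tokens away from the critical temperature. Near that temperature it can reach $L^2$, and no choice of prompt, queries or keys does better. Unrestricted attention can reach $L^3$, and no more.

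Section 2 defines the model and Section 3 gives its mean-field theory. Section 4 states the phase boundary and the memory laws, and Section 5 discusses their scope. All proofs are in the appendices.

## 2 Attention networks at saturation

Tokens are vectors $x_t\in\{\pm1\}^N$. The prompt $x_{1-L},\dots,x_0$ is deterministic, and its overlaps $x_u\cdot x_{u'}/N$ converge as $N\to\infty$. It is *orthogonal* if these limits vanish for $u\ne u'$. For $t\ge1$, token $t$ is generated from the window $I_t=\{t-L,\dots,t-1\}$.

There are $M$ features, with $M/N\to\alpha\in(0,\infty)$, divided equally among $H$ heads. Feature $a$ belongs to head $h(a)$. The entries of $W^v,W^o\in\{\pm1\}^{N\times M}$ are independent uniform signs. Given probability vectors $(p^h_{tu})_{u\in I_t}$, put

$$
m^v_{a,u}=\frac1{\sqrt N}\sum_iW^v_{ia}x_{i,u},\qquad
A_{a,t}=\sum_{u\in I_t}p^{h(a)}_{tu}m^v_{a,u},\qquad
f_{i,t}=\frac1{\sqrt M}\sum_aW^o_{ia}A_{a,t}.
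$$

The next token is

$$
x_{i,t}=\operatorname{sign}(bf_{i,t}+\eta_{i,t}),\tag{1}
$$

where the $\eta_{i,t}$ are independent with distribution function $(1+\tanh y)/2$. This is the softmax output of [1] at inverse temperature $\beta$, with $b=\beta\sqrt\alpha$. We call the array $p=(p^h_{tu})$ a *pattern*. Positional information may enter the pattern, but not the values.

### 2.1 Three kinds of attention

**Unrestricted attention.** The number $H$ is fixed. The vectors $p^h_{t\cdot}$ are arbitrary functions of $t$, the earlier tokens and all the weights.

**Bounded attention.** In addition, $H=1$ and $\Gamma^{-1}\le Lp_{tu}\le\Gamma$ with probability tending to one. We call the attention *self-averaging* if its pattern converges in probability to a deterministic one.

The mean-field normalization of [1] uses the logits $\gamma N^{-2}x_{t-1}^\top W^qW^{k\top}x_u$. This is bounded attention whenever $W^q$ and $W^k$ have operator norm $O(\sqrt N)$. It is self-averaging when the pairs $(W^q_{ia},W^k_{ia})$ are i.i.d. pairs of uniform signs, with any correlation, independent of $W^v,W^o$ (Appendix A).

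**Random heads.** Each head has a fixed number $d$ of features, so $H\to\infty$. All four weight matrices have independent uniform signs, and $m^q,m^k$ are defined like $m^v$. The pattern is

$$
p^h_{tu}\propto\exp\Big(\frac\gamma{\sqrt d}\sum_{a:\,h(a)=h}m^q_{a,t-1}m^k_{a,u}\Big).\tag{2}
$$

### 2.2 Memory of the prompt

Let $x$ and $x'$ be two runs with the same weights and prompt and independent sampling noise. Define

$$
\mathcal M_t=\limsup_{N\to\infty}\frac{\mathbb E\,[x_t\cdot x_t']}N
=\limsup_{N\to\infty}\frac{\mathbb E\,\big|\mathbb E[x_t\mid\text{weights}]\big|^2}N .
$$

This is the fraction of the variance of token $t$ that an observer can predict from the prompt and the weights. The *memory time* is

$$
\tau=\sup\{t:\mathcal M_t\ge L^{-4}\}.
$$

Replacing 4 by any larger constant changes none of the exponents below.

## 3 Dynamical mean-field theory with extensively many features

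At saturation the order parameter is the matrix $Q$ of overlaps between tokens. Write $\langle\cdot\rangle$ for the average over heads. For $t,s\ge1$, let

$$
(\mathcal PX)_{ts}=\sum_{u\in I_t,\,u'\in I_s}\langle p_{tu}p_{su'}\rangle X_{uu'} .
$$

The mean-field equations are

$$
D=\mathcal PQ,\qquad Q_{tt}=1,\qquad Q_{ts}=\mathbb E[\tanh(bf_t)\tanh(bf_s)]\quad(t\neq s),\tag{3}
$$

where $(f_t)_{t\ge1}$ is centered Gaussian with covariance $D$. On the prompt, $Q$ is given. Between a prompt token and a generated token it is zero.

For random heads, $\langle\cdot\rangle$ is the expectation when the $2d$ processes $m^q_a,m^k_a$ in (2) are independent centered Gaussians with covariance $Q$. In each case, (3) determines $Q$ recursively in time.

**Theorem 1.** *Fix $L$, $b$ and a horizon $T$, and let $N\to\infty$.*

*(a) For fixed $H$, let $x(p)$ be the run with prescribed pattern $p$, using the same weights and noise for every $p$. Then, in probability,*

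$$
\sup_p\max_{t,s\le T}\big|x_t(p)\cdot x_s(p)/N-Q_{ts}(p)\big|\to0 .
$$

*(b) For random heads, the overlaps converge in probability to the solution of (3).*

*Both statements hold jointly for two runs that share the prompt and weights and have independent noise. Their generated tokens count as distinct indices in (3).*

The supremum in (a) lets us treat any attention rule, including a trained one. Whatever pattern the rule produces, the overlaps obey (3) for that pattern.

Our results depend on the linear gain of a spin whose field has variance $v$:

$$
\kappa(v)=b\,\mathbb E\operatorname{sech}^2(b\sqrt v\,Z),\qquad Z\sim\mathcal N(0,1).
$$

It decreases in $v$, starting from $\kappa(0)=b$. Diffuse attention over uncorrelated tokens gives $v\approx0$, so its critical point is $b=1$.

## 4 Results

### 4.1 A nonequilibrium phase transition

Sharp attention averages over few tokens. It therefore keeps the field variance positive and lowers the gain. Consider random heads with $\gamma=g\sqrt{2\log L}$, the scale identified in [10]. Let $\chi$ be $d^{-1/2}$ times the norm of a standard Gaussian vector in $\mathbb R^d$, and put

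$$
Y=\mathbb E\Big(1-\frac1{g\chi}\Big)_+ .
$$

**Theorem 2.** *Fix $d\ge4$ and $g,b>0$, and let $Q$ solve (3) for random heads.*

*(a) If $\kappa(Y)<1$ and the prompt is orthogonal, then $\sup_{t\ne s}|Q_{ts}|\to0$ as $L\to\infty$. The supremum is over all times.*

*(b) If $\kappa(Y)>1$, there are $\varepsilon,C>0$ such that the following holds for all large $L$ and every prompt. Every interval of $CL\log L$ generated times contains a $t$ whose window has two distinct tokens with $|Q_{uu'}|>\varepsilon$.*

Since

$$
\kappa(Y)=\frac1{\sqrt{2\pi Y}}\int\operatorname{sech}^2(y)\,e^{-y^2/(2b^2Y)}\,dy
$$

increases with $b$ to $\sqrt{2/(\pi Y)}$, there is exactly one critical temperature if $Y<2/\pi$, and none otherwise. As $d\to\infty$, we have $Y\to(1-1/g)_+$. The critical $b$ then equals 1 for $g\le1$, rises for $g>1$, and diverges at

$$
g=\frac{\pi}{\pi-2}.
$$

### 4.2 Memory beyond the context window

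**Theorem 3.** *Fix $\bar b\ge2$ and $\Gamma\ge1$, and let $L$ be large. Constants depend only on $\bar b$ and $\Gamma$, and in (a) also on $b$.*

*(a) **Away from criticality.** For bounded attention, fixed $b\ne1$ and a prompt with nonnegative overlaps, $\tau\le CL\log L$. If the attention is self-averaging, also $\tau\ge cL\log L$.*

*(b) **Quadratic law.** For bounded attention, every prompt and every $b\le\bar b$,*

$$
\mathcal M_t\le L^C\exp\Big(-\frac{ct}{L^2\sqrt{\log L}}\Big),\qquad\text{so}\qquad\tau\le CL^2\log^{3/2}L .
$$

*Conversely, there are $C_*,\delta_0>0$ with the following property. Let $b=1+\delta$ with $C_*L^{-1/2}\le\delta\le\delta_0$, and let distinct prompt tokens have overlap $\delta$. Then every bounded self-averaging attention has $\mathcal M_t\ge c\delta$ at $t=L\lfloor\delta^{-2}\rfloor$. In particular, $\tau\ge cL^2$ at $\delta=C_*L^{-1/2}$.*

*(c) **Cubic law.** For unrestricted attention or random heads, every prompt and every $b\le\bar b$,*

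$$
\mathcal M_t\le Ct\exp(-ct^{1/3}/L),\qquad\text{so}\qquad\tau\le CL^3\log^3L .
$$

*Conversely, for each large $L$ there are a $b\in[1,2]$ and a single-head pattern, depending only on positions, for which an orthogonal prompt has $\tau\ge L^{3-o(1)}$.*

The prompt in (b) exists: flip each sign of a fixed vector independently with probability $(1-\sqrt\delta)/2$, once for each token. Both halves of (b) apply to the layer of [1] with the random queries and keys of Section 2.1, for every fixed $\gamma$.

The exponents come from a competition between two losses. Trace a token backwards through attention, and suppose its ancestors at some step are spread over $\ell$ tokens with typical overlap $q$. Sampling noise replaces a fraction of about $1/(\ell q)$ of the signal. The nonlinearity of the output scrambles a fraction of about $q^2$. Whatever $q$ is, the total loss is at least of order $\ell^{-2/3}$ per step. Lemma 1 makes this precise.

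After $K$ steps, bounded attention spreads the ancestors diffusively, over $\ell\approx L\sqrt K$ tokens. This allows $K\approx L$ steps. Unrestricted attention can spread them over $\ell\approx LK$ tokens, which allows $K\approx L^2$. Each step covers at most $L$ tokens.

## 5 Conclusion

A saturated attention layer can remember far beyond its window, as the simulations of [1] suggested for a few features. With random value and output weights, the extent of this memory follows sharp power laws. For bounded attention and prompts with nonnegative overlaps, long memory is a critical phenomenon: at any fixed temperature below the transition, the prompt is lost within $O(\log L)$ windows.

The upper bounds hold however the queries and keys are chosen. In this model, at temperatures bounded away from zero, training the attention pattern alone cannot exceed the cubic law. A longer memory requires structure in the value and output weights.

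Our results concern one layer without residual or feed-forward blocks, with $N\to\infty$ taken before $L$ and $t$. They measure the predictability of individual tokens, not the mutual information between the prompt and the whole text. We have not proved an upper bound matching $L\delta^{-2}$ for intermediate $\delta$. Theorem 2 locates the onset of correlations without describing the correlated state.

## Appendix A. Derivation of the mean-field equations

We use a cavity argument [14], treating a prescribed pattern and random heads together. A second run only doubles the set of generated times. Write $\|\cdot\|$ for the root-mean-square norm. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-k})$ for every $k$. Constants in this appendix may depend on everything except $N$.

**Stability.** W.o.p. all weight matrices have operator norm $O(\sqrt N)$. The noise $\eta_t$ is independent of $f_t$ and has density at most $1/2$. Chernoff's bound at dyadic scales therefore shows that w.o.p., for all $t\le T$ and $\varepsilon\in[N^{-1/2},1]$, at most $4\varepsilon N$ sites satisfy $|bf_{i,t}+\eta_{i,t}|\le\varepsilon$. On this event, Markov's inequality gives, for any other field $\tilde f_t$ used with the same noise,

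$$
\|\tilde f_t-f_t\|\le\varepsilon^2\quad\Longrightarrow\quad\|\tilde x_t-x_t\|\le C\sqrt\varepsilon .\tag{4}
$$

For a prescribed pattern, $A_t$ is a Lipschitz function of the features. For a random head, suppose the true features are bounded by $\log N$ and change them by a vector of length $e$. The logits change by at most $C(e\log N+e^2)$. Hence the attention weights change by at most $Ce\log N$, and the output by at most $Ce\log^2N$.

**Clamped runs.** A *spin unit* is a row of $W^o$ together with its noise, and its outputs are the generated spins $x_{i,t}$. A *feature unit* is a column of $W^v$ or, for random heads, the $3d$ query, key and value columns of a head. Its outputs are the corresponding $m$'s.

To *clamp* a unit is to replace its outputs by prescribed values. These are signs for a spin unit, and numbers in $N^{-1/2}\mathbb Z\cap[-\log N,\log N]$ for a feature unit. Fix at most two units. There are polynomially many prescriptions $y$, and each clamped run $x^y$ is independent of those units. Let $x^0$ be one fixed clamped run.

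We show by induction on $t$ that w.o.p. all true features up to time $t$ are bounded by $\log N$. On the prompt this is Hoeffding's inequality. Assume it up to time $t-1$. Iterating the stability estimates, w.o.p. all clamped runs have tokens and vectors $A$ within $N^{-c}$ of the true ones up to time $t$.

Let $w$ be a column of a clamped feature unit. Hoeffding's inequality and a union bound over $y$ give, w.o.p.,

$$
N^{-1/2}|w\cdot(x_t^y-x_t^0)|\le\|x_t^y-x_t^0\|\log N\le N^{-c'}\quad\text{for all }y .
$$

The true run up to $x_t$ is the clamped run whose prescription equals the true outputs. Consequently

$$
m_{a,t}=N^{-1/2}w\cdot x^0_t+O(N^{-c'}).\tag{5}
$$

Since $w$ is independent of $x^0$, Hoeffding's inequality completes the induction. It also shows that the features have bounded moments of every order. For clamped spin units, the same argument gives

$$
f_{i,t}=M^{-1/2}\sum_aW^o_{ia}A^0_{a,t}+O(N^{-c'}).\tag{6}
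$$

**Convergence.** Suppose the overlaps before time $t$ converge to $Q$. By (5) and the central limit theorem, any two feature units have asymptotically independent Gaussian outputs with covariance $Q$. The quantity $A_r\cdot A_s/M$, for $r,s\le t$, is an average over feature units. Its mean therefore tends to $D_{rs}$ and its variance to zero.

Next, $\max_a|A^0_{a,s}|=o(\sqrt M)$, because $|A_{a,s}|\le\log N$ and $\|A^0_s-A_s\|\to0$. By (6) and Lindeberg's theorem, any two spins have asymptotically independent Gaussian fields with covariance $D$, independent of their noise. Taking the mean and variance of $x_t\cdot x_s/N$ gives (3). Overlaps with the prompt tend to zero because the limiting spins are centered. This proves Theorem 1(b), and 1(a) for each fixed $p$.

For uniformity, take a finite $\zeta$-net of patterns. Iterating (4) around each net point shows that w.o.p. all patterns within $\zeta$ of it produce tokens within $C\zeta^c$ of its tokens. Since $Q(p)$ is continuous, letting $\zeta\to0$ proves 1(a). ∎

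**The layer of [1].** Let $\rho=\mathbb E\,W^q_{ia}W^k_{ia}$. For prescribed $p$, the tokens are independent of $W^q,W^k$. The logits of Section 2.1, evaluated on these tokens, then converge to $\gamma\alpha\rho\,Q_{t-1,u}(p)$ by Chebyshev's inequality. They are Lipschitz in the tokens, so the same net makes this uniform in $p$. By induction on $t$, the realized pattern has a deterministic limit.

**Reduction to prescribed patterns.** Let $R_{ts}(p)$ be the limiting overlap between two runs with the same prescribed pattern. Given the weights, the two runs are independent. By Cauchy–Schwarz, the limiting overlap at time $t$ for patterns $p,p'$ is at most $\sqrt{R_{tt}(p)R_{tt}(p')}$. Theorem 1(a) gives

$$
\mathcal M_t\le\sup_pR_{tt}(p),\tag{7}
$$

where $p$ ranges over the allowed patterns. If the pattern converges to a deterministic $p$, then $\mathcal M_t=R_{tt}(p)$.

For random heads, approximate the limiting law of a head's pair of patterns by uniform laws on finitely many pairs. The solution of (3) is continuous in this law. So (7) holds with the supremum also taken over $H$.

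## Appendix B. The loss of memory in one attention step

From now on $b$ lies in a fixed compact subset of $(0,\infty)$, unless stated otherwise. We write $\circ$ for the entrywise product, $(U,X)=\sum U_{ts}X_{ts}$, $|U|=\sum U_{ts}$, and $\succeq$ for the positive semidefinite (PSD) order. The adjoint $\mathcal P^*$ preserves $|U|$ and entrywise nonnegativity. Both $\mathcal P$ and $\mathcal P^*$ preserve the PSD order, since they are averages of congruences.

The Hermite expansion turns (3) into

$$
Q_{ts}=\Phi_{ts}(D_{ts})+\sigma_t^2\mathbf 1_{t=s},\qquad\Phi_{ts}(y)=\sum_{n\text{ odd}}c_n(t)c_n(s)y^n .\tag{8}
$$

Here $c_1(t)=\kappa_t:=\kappa(D_{tt})$, $\sigma_t^2=\kappa_t/b$, and

$$
c_n(t)=\frac{b^n}{\sqrt{n!}}\int_{\mathbb R}\omega^{n-1}e^{-b^2\omega^2D_{tt}/2}\,\frac{\omega\,d\omega}{2\sinh(\pi\omega/2)}>0 .
$$

The last formula follows from the Fourier representation of $\operatorname{sech}^2$. The sign $(-1)^{(n-1)/2}$ of the Hermite coefficient cancels in the product.

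Since $D_{tt}\le1$, the numbers $\kappa_t$, $\sigma_t^2$ and $c_3(t)$ are bounded above and below. Gaussian differentiation gives $\Phi'_{ts}\le b^2$ and $\Phi_{ts}'''\le C$ for $y^2\le D_{tt}D_{ss}$. On that range,

$$
\kappa_t\kappa_s\le\Phi_{ts}(y)/y\le\kappa_t\kappa_s(1+Cy^2).\tag{9}
$$

Fix a prescribed pattern. Put $\Delta=Q-R$, $E=\mathcal PR$ and $F=\mathcal P\Delta$. Theorem 1 gives $R_{ts}=\Phi_{ts}(E_{ts})$ for $t,s\ge1$, and $\Delta_{ts}=0$ if either index is in the prompt.

The matrices $R$ and $\Delta$ are PSD. Indeed, $R$ is a limit of expected Gram matrices of conditional means, and $\Delta$ is a limit of expected conditional covariances. Moreover, $\Delta\ge0$ entrywise, by induction, because each $\Phi_{ts}$ is increasing.

Let $G_{ts}=\Phi'_{ts}(E_{ts})$. By the Schur product theorem $G$ is PSD, and $\kappa_t\kappa_s\le G_{ts}\le b^2$.

**Lemma 1.** *Let $U\neq0$ be PSD, with nonnegative entries, and supported on $\ell$ generated times. Put $U^+=\mathcal P^*(G\circ U)$. Then*

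$$
(U,\Delta)\ge(U^+,\Delta)+c\operatorname{tr}U,\qquad|U|\le C\ell\,(U,\Delta),\tag{10}
$$

$$
(U,\Delta)\ge(1+c\ell^{-2/3})\,(U^+,\Delta).\tag{11}
$$

*Proof.* Expand each power of $D=E+F$ in (8). Every term is PSD by the Schur product theorem. Hence, on generated times,

$$
\Delta\succeq G\circ F+(c_3c_3^\top)\circ F^{\circ3}+\operatorname{diag}(\sigma^2).
$$

Pair this with $U$, and put $V=(U^+,\Delta)=(U,G\circ F)\le b^2(U,F)$. Since $F\ge0$ entrywise, Jensen's inequality gives $(U,F^{\circ3})\ge cV^3/|U|^2$. Thus

$$
(U,\Delta)\ge V+cV^3/|U|^2+c\operatorname{tr}U .
$$

As $U$ is PSD, $\operatorname{tr}U\ge|U|/\ell$, which proves (10). Then (11) follows from $x+y\ge x^{1/3}y^{2/3}$. ∎

**Lemma 2.** *For a prescribed pattern or for random heads, suppose $\kappa_s\ge\kappa_*>1$ on an interval $[t-KL,t]$ of generated times. Then $K\le C\log L$, where $C$ also depends on $\kappa_*$.*

*Proof.* Let $U_0=e_te_t^\top$ and $U_{j+1}=\mathcal P^*(\kappa\kappa^\top\circ U_j)$, so that $|U_K|\ge\kappa_*^{2K}$. By (8), $Q\succeq\kappa\kappa^\top\circ D+\operatorname{diag}(\sigma^2)$ on generated times. Therefore

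$$
1\ge(U_K,Q)\ge c\operatorname{tr}U_K\ge c\kappa_*^{2K}/(KL+1).\qquad∎
$$

## Appendix C. Proof of the phase boundary

Put $\lambda=\sqrt{2\log L}$. Given the query, the logits in row $t$ are $g\chi\lambda X_u$, where $X$ is centered Gaussian with covariance $Q$.

**The field variance.** We claim that $D_{tt}\to Y$ whenever $L\to\infty$ and $\varepsilon\to0$, where $\varepsilon$ bounds the off-diagonal $|Q_{uu'}|$ in $I_t$. Define

$$
\psi_L(y)=\frac{1}{\log L}\,\mathbb E\log\sum_{u\in I_t}e^{y\lambda X_u}.
$$

Gaussian integration by parts gives $\psi_L'(y)=2y(1-D(y))$, where $D(y)=\mathbb E\sum p_{tu}p_{tu'}Q_{uu'}$ is computed at $g\chi=y$. By Gaussian interpolation, $\psi_L(y)$ differs by at most $y^2\varepsilon$ from its value for independent $X_u$.

For independent standard Gaussians, the random energy model theorem [15] gives the limit $1+y^2$ for $y\le1$ and $2y$ for $y\ge1$. The functions $\psi_L$ are convex and the limit is differentiable, so the derivatives converge too. Thus $D(y)\to(1-1/y)_+$. Dominated convergence over $\chi$ proves the claim.

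**Proof of Theorem 2(b).** Choose $\kappa_*\in(1,\kappa(Y))$. By the claim, there is an $\varepsilon$ such that, for large $L$, $\kappa_t\ge\kappa_*$ whenever all off-diagonal overlaps in $I_t$ are at most $\varepsilon$ in absolute value. Now apply Lemma 2. ∎

**Proof of Theorem 2(a).** Fix a small $\varepsilon$ and distinct $t,s\ge1$. Assume inductively that all off-diagonal overlaps before time $\max(t,s)$ are at most $\varepsilon$ in absolute value. We first show that the two rows rarely select the same key:

$$
\sum_u\langle p_{tu}p_{su}\rangle\le C\varepsilon^{3/2}+o(1).\tag{12}
$$

Here $o(1)$ refers to $L\to\infty$ and is uniform in $t,s$.

Let $\rho$ be the cosine of the angle between the two queries. Their joint Gaussian density is at most a constant times that of two independent isotropic Gaussians of larger variance. Hence

$$
\mathbb P(\rho>1-9\varepsilon)\le C\varepsilon^{(d-1)/2}\le C\varepsilon^{3/2}.
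$$

Condition on queries with $\rho\le1-9\varepsilon$, and let $X,X'$ be the normalized scores of the two rows. By the Sudakov–Fernique inequality and Gaussian concentration, both maxima exceed $(1-\varepsilon)\lambda$ with probability $1-o(1)$.

Each sum $X_u+X_u'$ has variance $2(1+\rho)$. So the probability that some common key has both scores above $(1-2\varepsilon)\lambda$ is at most

$$
L^{1-2(1-2\varepsilon)^2/(2-9\varepsilon)}=o(1).
$$

Outside these events, each common key has weight at most $e^{-g\min(\chi,\chi')\varepsilon\lambda^2}$ in one of the rows. Summing against the other row and averaging over the queries proves (12).

It follows that $|D_{ts}|\le\varepsilon+C\varepsilon^{3/2}+o(1)$. By the claim, $\kappa_t$ and $\kappa_s$ are at most a fixed $\kappa_*<1$. For small $\varepsilon$ and large $L$, (9) gives

$$
|Q_{ts}|\le\kappa_*^2\,\big(\varepsilon+C\varepsilon^{3/2}+o(1)\big)\le\varepsilon .
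$$

This closes the induction, and $\varepsilon$ can be arbitrarily small. ∎

## Appendix D. Upper bounds on memory

By (7), it suffices to bound $R_{tt}$ for a prescribed pattern. We have $|R_{ts}|\le G_{ts}|E_{ts}|$. For $b<1$ this gives $R_{tt}\le b^{2t/L}$. That settles the upper bound in Theorem 3(a) for $b<1$, and lets us assume $b\ge1/2$ in (b) and (c).

### D.1 The cubic bound

Let $U_0=e_te_t^\top$, $U_{j+1}=U_j^+$ and $K=\lceil t/L\rceil-1$. The matrices $U_0,\dots,U_K$ are supported in $[1,t]$. Iterating $|R_{ts}|\le G_{ts}|E_{ts}|$ and applying Lemma 1 with $\ell=t$ gives

$$
R_{tt}\le|U_K|\le Ct\,(U_K,\Delta)\le Ct\,e^{-cKt^{-2/3}}\le Ct\,e^{-ct^{1/3}/L}.\qquad∎
$$

### D.2 A backward random walk

Let $p$ be a bounded pattern, and let $a_t\in[c,C]$ be any gains. Define

$$
z_u=1\ \ (u\le0),\qquad z_t=a_t\sum_up_{tu}z_u,\qquad\pi_{tu}=a_tp_{tu}z_u/z_t .
$$

Let $X_0=t,X_1,\dots,X_\nu$ be the Markov chain with kernel $\pi$, which ends on entering the prompt. Put $\mu(t)=\mathbb E_t\nu$. If each step $s\to s'$ has weight $a_sp_{ss'}$, the total weight of the $k$-step paths from $t$ to $u$ is

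$$
Z_k(t,u)=(z_t/z_u)\,\mathbb P_t(X_k=u).\tag{13}
$$

**Lemma 3.** *For large $L$:*

*(i) If $|t-s|\le L$, then $c\le z_t/z_s\le C$. Hence $c/L\le\pi_{tu}\le C/L$ on $I_t$.*

*(ii) We have $\mu(t)\le C\lceil t/L\rceil$. If $|t-s|\le L$, then $|\mu(t)-\mu(s)|\le C$. If $t>s\ge1$, then $\mu(t)-\mu(s)\ge(t-s)/L-C$.*

*(iii) For $t\ge1$ and $u<t$,*

$$
\sum_k\mathbb P_t(X_k=u)^2\le\frac C{L^2\sqrt{\lceil(t-u)/L\rceil}},\qquad
\sum_k\mathbb P_t(\nu=k)^2\le\frac C{\sqrt{\lceil t/L\rceil}} .
$$

*Proof.* (i) The average $\bar z_t$ of $z$ over $I_t$ is comparable to $z_t$, and $\bar z_{t+1}\le(1+C/L)\bar z_t$. So $z_t\le Cz_s$ for $s\le t\le s+L$. For $s\in[t-L/2,t)$ this implies $z_t\ge(c/L)\sum_{u=t-L}^sz_u\ge cz_s$. Three such steps cover a window.

(ii) Each step has length at least $L/2$ with probability at least $c$. The walk therefore spends a bounded expected number of steps in any interval of length $L$. This gives the first bound.

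For the second, extend the walk below time 1 by uniform steps, and couple walkers from $t$ and $s$ as follows. If their gap exceeds $L/2$, move only the upper one. Otherwise move both by a maximal coupling, under which they meet with probability at least $c$.

The gap never exceeds $3L/2$. Within two moves of the upper walker it falls to at most $L/2$ with probability at least $c$. So the walkers meet after a bounded expected number of moves, and thereafter they move together.

For the third bound, the walk needs at least $(t-s)/L$ steps to reach $(s-L,s]$, where $\mu\ge\mu(s)-C$.

(iii) For $|\theta|\le\pi$, let $y_t=\sum_ke^{ik\theta}\mathbb P_t(X_k=u)$. For $t>\max(u,0)$ we have $y_t=e^{i\theta}\sum_s\pi_{ts}y_s$. Also $|y_t|\le C/L$, since the expected number of steps taken from $(u,u+L]$ is bounded.

Let $t>\max(u,0)+2L$, and expand the terms with $s\ge t-L/2$ once more. Every $s\in[t-L,t-L/2)$ now has a coefficient $e^{i\theta}r_s+e^{2i\theta}r_s'$ with $r_s,r_s'\ge c/L$. Its modulus is at most $r_s+r_s'-c\theta^2/L$. Hence

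$$
|y_t|\le(1-c\theta^2)\max_{t-2L\le s<t}|y_s|,
$$

and so $|y_t|\le(C/L)e^{-c\theta^2(t-u)/L}$. Parseval's identity gives the first estimate. For the second, sum $y_t$ over the prompt sites $u$ before applying Parseval. ∎

By (ii), $\mu(X_j)+j$ is a martingale with bounded increments up to time $\nu$. In particular, $\operatorname{Var}_t\nu\le C\lceil t/L\rceil$.

### D.3 The quadratic bound

Take $a_t=\kappa_t$. We first control $R_{tt}$ by the linear response $z_t$, and then show that $z_t$ decays.

Consider pairs of backward paths from $t$ that enter the prompt at the same step. For a nonnegative matrix $J$, give each step $(s,s')\to(u,u')$ the weight $J_{ss'}p_{su}p_{s'u'}$. Let $\Sigma(J)$ be the total weight of these pairs. Put $J^0=\kappa\kappa^\top$ and $J^1_{ss'}=\Phi_{ss'}(E_{ss'})/E_{ss'}$, extended by continuity. Since $R$ vanishes between prompt and generated tokens, $R_{tt}\le\Sigma(J^1)$. Since paths have at most $t$ steps,

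$$
z_t^2/t\le\Sigma(J^0)\le z_t^2 .
$$

Let $U_0=e_te_t^\top$, and let $U_{j+1}$ be the restriction of $U_j^+$ to generated times. Telescoping (10) gives $\sum_j\operatorname{tr}U_j\le C$. The last generated sites of a pair of paths lie in $[1,L]$, so

$$
\Sigma(G)\le b^2L\sum_j\operatorname{tr}U_j\le CL .
$$

Write $J^1=J^0(1+y)$ entrywise. Then $0\le y\le C$, and $G\ge J^0(1+3y)$ by (8). There is a $\theta\in(0,1)$ with $1+y\le(1+3y)^\theta$ on $[0,C]$. Hölder's inequality and $J^0\le G$ yield

$$
R_{tt}\le(CL)^\theta z_t^{2(1-\theta)},\qquad z_t^2\le CLt.\tag{14}
$$

Now let $t>KL$, and define

$$
T_j=\{u\ge1:|\mu(u)+j-\mu(t)|\le C_0\sqrt K\}.
$$

For large $C_0$, Doob's inequality shows that $X_j\in T_j$ for all $j\le K$ with probability at least $1/2$. By Lemma 3(ii), each $T_j$ lies in an interval of length $\ell=CL\sqrt K$. Put

$$
w_0=e_t,\qquad w_{j+1}(u)=\mathbf 1_{T_{j+1}}(u)\sum_sw_j(s)\kappa_sp_{su}.
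$$

Then $\sum_uw_K(u)z_u\ge z_t/2$, so

$$
z_t\le2\|w_K\|_1\max_{t-KL\le u<t}z_u .\tag{15}
$$

Entrywise, $(w_jw_j^\top)^+\ge w_{j+1}w_{j+1}^\top$ and $\Delta\ge0$. Lemma 1 therefore gives

$$
\|w_K\|_1^2\le C\ell\,e^{-cK\ell^{-2/3}}\le CL\sqrt K\,e^{-c(K/L)^{2/3}} .
$$

Choose $K=\lceil C_1L\log^{3/2}L\rceil$ with $C_1$ so large that $2\|w_K\|_1\le1/L$. Iterate (15) until the time is at most $KL$, and bound $z$ there by (14). This gives $z_t\le L^{C-t/(KL)}$. The first inequality in (14) proves the upper bound in Theorem 3(b). ∎

### D.4 Fixed $b>1$

Here the prompt overlaps are nonnegative, so $Q\ge0$ entrywise. We first show that nearby tokens stay correlated.

Choose $\varepsilon$ with $\kappa_*=\kappa(\varepsilon)>1$, and call a time $r>L$ *active* if $D_{rr}\ge\varepsilon$. By Lemma 2, some time below $CL\log L$ is active.

Divide the generated times into blocks $B_i$ of length $\lfloor L/2\rfloor$, and put $s_i=L^{-2}\sum_{u,u'\in B_i}Q_{uu'}$. The window of every time in $B_{i+1}$ contains $B_i$. Hence

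$$
D\ge cs_i\ \text{ and }\ Q\ge cs_i\ \text{ on }B_{i+1}\times B_{i+1},\qquad s_{i+1}\ge cs_i .\tag{16}
$$

If $r$ is active, Cauchy–Schwarz shows that one of the at most four blocks meeting $I_r$ has $s_i\ge c$. So $Q\ge c$ on $B\times B$, where $B$ is the first block lying entirely after $r$.

Suppose no time in $(r,t]$ is active, where $t=r+jL$ and $j\ge3$. By Lemma 3(i), $z_t\ge c\kappa_*^jz_u$ for $u\in B$. The walk from $t$ must visit one of the $L$ sites just above $B$, and from there it enters $B$ within two steps with probability at least $c$. By Markov's inequality, it enters $B$ within $Cj$ steps with probability at least $c$. Iterating $Q\ge\kappa\kappa^\top\circ\mathcal PQ$ along pairs of paths that first enter $B$ together gives

$$
1=Q_{tt}\ge c\kappa_*^{2j}\sum_k\mathbb P_t(\text{first entry to }B\text{ at step }k)^2\ge c\kappa_*^{2j}/j .
$$

Thus the gaps between active times are at most $CL$. By (16), $D\ge c$ on $B_i\times B_i$ for every block after a time $t_0\le CL\log L$.

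For $t>t_0+(K+1)L$, take the vectors $w_j$ of D.3. Put $V_j=w_j^\top Qw_j$ and $S_j=w_j^\top D^{\circ3}w_j$. By (8), $V_j\ge V_{j+1}+cS_j$. We have two lower bounds on $S_j$:

$$
S_j\ge cV_{j+1}^3/\|w_j\|_1^4,\qquad S_j\ge c\|w_j\|_1^2/\sqrt K .
$$

The first is Jensen's inequality. The second is Cauchy–Schwarz over the $C\sqrt K$ blocks meeting $T_j$. Their weighted geometric mean gives $S_j\ge cK^{-1/3}V_{j+1}$. Therefore

$$
\|w_K\|_1^2\le C\sqrt K\,V_K\le C\sqrt K\,e^{-cK^{2/3}} .
$$

A large constant $K$ makes the prefactor in (15) at most $1/2$. With (14), we obtain $R_{tt}\le L^Ce^{-ct/L}$. This proves the upper bound in Theorem 3(a). ∎

## Appendix E. Lower bounds on memory

All prompts here have nonnegative overlaps. So $R\ge0$ and $R\ge\kappa\kappa^\top\circ\mathcal PR$ entrywise. With $a_t=\kappa_t$, Cauchy–Schwarz gives, for any single-head pattern,

$$
R_{tt}\ge\sum_k\sum_{u\le0}Z_k(t,u)^2\ge\frac{z_t^2}{tL}.\tag{17}
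$$

For bounded patterns, Lemma 3(i) gives $z_t\ge e^{-C\lceil t/L\rceil}$. This proves the lower bound in Theorem 3(a).

### E.1 Quadratic memory near the critical temperature

Let $p$ be any bounded pattern, and take $b$ and the prompt as in Theorem 3(b). Assume $C_*^2\ge\Gamma$.

All off-diagonal overlaps stay below $2\delta$. Indeed, while this holds, $D_{tt}\le2\delta+\Gamma/L\le v:=2\delta+\delta^2$. By Cauchy–Schwarz, each new overlap is then at most

$$
\mathbb E\tanh^2(b\sqrt vZ)=b^2v-2b^4v^2+O(v^3)=2\delta-3\delta^2+O(\delta^3)\le2\delta .
$$

By (9), it follows that $Q_{ts}\le a_ta_sD_{ts}+\mathbf 1_{t=s}$ with $a_t=\kappa_t\sqrt{1+C\delta^2}$. Use these gains in Lemma 3. Iterating the inequality down to the prompt and using (13) gives

$$
a_t^2D_{tt}\le z_t^2\Big[\delta\sum_k\mathbb P_t(\nu=k)^2+\sum_{u<t}z_u^{-2}\sum_k\mathbb P_t(X_k=u)^2\Big].\tag{18}
$$

Define

$$
\varphi(t)=\min\big\{e^{\delta t/(2L)},\sqrt{t/L+1/\delta}\,\big\}\quad(t\ge0),
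$$

and $\varphi=1$ on the prompt. This function grows by a factor of at most $e^{\delta/2}$ over a window, and $\varphi(t)\le C\sqrt{\lceil t/L\rceil}$ for $t\ge1$. We claim that, for a small constant $\omega\in(0,1)$,

$$
z_t^2\ge\omega\varphi(t)\qquad\text{for all }t\le L\lfloor\delta^{-2}\rfloor .
$$

Suppose $t$ is the first failure, and let $j=\lceil t/L\rceil\le\delta^{-2}$. By Lemma 3(iii), the first term in the bracket of (18) is at most $C\delta/\sqrt j$. The second is at most

$$
\frac C{\omega L}\sum_{i=0}^j\frac{e^{-\delta i/2}+(i+1)^{-1/2}}{\sqrt{j-i+1}}
\le\frac C{\omega L}\Big(\frac1{\delta\sqrt j}+1\Big)
\le\frac{C\delta}{\omega C_*^2\sqrt j}.
$$

For the exponential terms we used Chebyshev's sum inequality.

Since $z_t^2<\omega\varphi(t)\le C\omega\sqrt j$, we get $D_{tt}\le C(\omega+C_*^{-2})\delta$. The constant $C$ depends on neither $\omega$ nor $C_*$, so we may choose them to make $D_{tt}\le\delta/4$. Then $\kappa_t\ge b(1-b^2D_{tt})\ge1+\delta/2$, and

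$$
z_t^2\ge(1+\delta/2)^2e^{-\delta/2}\omega\varphi(t)\ge\omega\varphi(t).
$$

This contradiction proves the claim.

At $t=L\lfloor\delta^{-2}\rfloor$ the claim gives $z_t^2\ge c/\delta$. The mean and variance of $\nu$ are $O(\delta^{-2})$. So with probability at least $1/2$, $\nu$ lies in a set of $C/\delta$ integers, all below $C\delta^{-2}$. Therefore

$$
R_{tt}\ge\delta z_t^2\sum_k(1+C\delta^2)^{-k}\,\mathbb P_t(\nu=k)^2\ge c\delta .\qquad∎
$$

### E.2 Cubic memory

We build a pattern whose path lengths are spread almost as widely as possible, and then tune its gain to exactly one. Set

$$
r=\lceil\sqrt{\log L}\,\rceil,\qquad B=\lceil L^{2/r}\rceil,\qquad w=(r+1)2^r,\qquad n=\lfloor L/(2w)\rfloor .
$$

Divide the generated times into *cells* $1,2,\dots$, each consisting of $w$ blocks of $n$ tokens. The last $wn$ prompt tokens form cell 0. Label the blocks of a cell by $(\xi,j)\in\{0,1\}^r\times\{0,\dots,r\}$, arranged in increasing order of $j$.

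**A walk on blocks.** Define a kernel $\Pi$, for a walk that ends on entering cell 0. From $(\xi,j)$ with $j\ge1$, move to $(\xi,j-1)$ in the same cell. From $(\xi,0)$, move to $(\xi',\sum_i\xi'_i)$ in the preceding cell, updating the coordinates independently as follows.

For coordinate $i$, partition the cells into consecutive groups of $B^i$. Let $h\in\{0,\dots,B^i-1\}$ be the position of the destination cell in its group.

- If $h=B^i-1$, set $\xi_i'=1$.
- Otherwise, a 1 stays 1 with probability $(h+1)/(h+2)$, and a 0 stays 0.

Crossing a cell takes $1+\sum_i\xi_i$ steps. Across a complete group of level $i$, coordinate $i$ contributes a number of steps uniform on $\{1,\dots,B^i\}$. This number is independent of the other coordinates and of everything outside the group.

If two blocks are $e$ cells apart and $e\ge2B^i$, a complete group of level $i$ lies strictly between them. Every $k$-step transition probability between them is then at most $B^{-i}$. For $e\le L^2\le B^r$, the best choice of $i$ gives the bound $4B/(e+1)$. Each block is visited at most once. So, from any block $\mathsf b$ in the first $L^2$ cells,

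$$
\sum_{k,\,\mathsf b'}\Pi^k(\mathsf b,\mathsf b')^2\le S:=CwB\log L=L^{o(1)}.\tag{19}
$$

**The pattern.** Row $t$ is the law of the following choice. Draw a parent block from $\Pi$. With probability $\lambda_t\in[0,1/2]$, take the token that has the same position in that block as $t$ has in its own. Otherwise take a uniform token of the block. All these tokens lie in $I_t$.

Put $q=C_2S/n=L^{-1+o(1)}$ for a large constant $C_2$. Choose $b\in[1,2]$ with $\kappa(q)=1$, which is possible by continuity. Let $K=\lfloor q^{-2}/(r+1)\rfloor\le L^2$. We choose $\lambda_t$ inductively so that $D_{tt}=q$ throughout the first $K$ cells.

Suppose this has been done before time $t$. Then all earlier gains equal one, and (9) gives $Q_{ss'}\le(1+Cq^2)D_{ss'}+\mathbf 1_{s=s'}$ for $1\le s,s'<t$.

First try $\lambda_t=0$, and consider the backward walk with kernel $p$. Condition on its sequence of blocks. Its position within a block is uniform after the first step. If the largest point probability is $y$ at one step, it is at most $y/2+1/n$ at the next. So it never exceeds $2/n$. Paths have at most $(r+1)K\le q^{-2}$ steps, and the prompt is orthogonal. Hence, by (19),

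$$
D_{tt}\le\sum_{k\ge1}(1+Cq^2)^k\sum_u\mathbb P_t(X_k=u)^2\le2e^CS/n\le q .
$$

Next try $\lambda_t=1/2$. There are at most $2^r$ parent blocks, so $D_{tt}\ge\sum_up_{tu}^2\ge2^{-r-2}\ge q$. By continuity, some $\lambda_t\in[0,1/2]$ gives $D_{tt}=q$.

The resulting pattern is deterministic, and we extend it arbitrarily after cell $K$. It has $\kappa_t=1$, and hence $z_t=1$, for all $t\le Kwn=L^{3-o(1)}$. By (17), throughout this range,

$$
\mathcal M_t=R_{tt}\ge\frac1{tL}\ge L^{-4}.
$$

This completes the proof of Theorem 3. ∎
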